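# Exact Calibration of Implicit Generative Models at the Cost of Rejection Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

To calibrate a generative model is to replace it by the closest distribution, in Kullback–Leibler divergence, that meets given moment constraints. Current fine-tuning methods need likelihoods and leave residual error. We show that selection among samples removes both limitations. For any bounded constraint function, one algorithm that sees only draws from an unknown base model selects $m$ of them that are exactly independent and exactly distributed as the maximum entropy solution. It uses $Wm+\widetilde O(\sqrt m)$ draws in expectation, where $Wm$ is the cost of rejection sampling when the solution is known in advance. The overhead is nearly linear in $W$ and polynomial in the number of constraints and their conditioning. We prove that $Wm$ draws are necessary on every instance, that the $\sqrt m$ term cannot be removed in general, and that boundedness cannot be dropped. Our bounds count calls to the model, not arithmetic.

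## 1 Introduction

Generative models often get population statistics wrong, such as the share of images in a class or the structural composition of designed proteins. Smith, Diamant and Trippe (2026) formulate the repair as a Kullback–Leibler (KL) projection onto moment constraints. Their algorithms, CGM-relax and CGM-reward, approximate this projection by fine-tuning. They leave two problems open: removing the residual calibration error, and calibrating implicit models, such as GANs, that have no tractable likelihood.

We solve both problems at the level of sampling, and we determine the cost. Our algorithm, **ECS** ("exact calibration by selection"), returns exact independent samples from the projection. To first order it is as cheap as if the projection were known.

The obstacle is that the projection is an exponential tilt whose parameter depends on the unknown model. An estimate from $n$ draws has error of order $n^{-1/2}$, and $m$ outputs reveal an error of order $m^{-1/2}$. Estimating the parameter and then rejection sampling is therefore inexact, and even approximate correctness of the batch calls for $n\gg m$. ECS spends only $\widetilde O(\sqrt m)$ draws on estimation.

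**Problem statement.** Let $X$ be a standard Borel space, $h:X\to\mathbb R^d$ a known bounded statistic, and $h^*$ its desired mean. Put $B=\sup|h-h^*|$, $D=d+1$, and
$$g=(h-h^*)/B,\qquad z=(1,g)/\sqrt2\in\mathbb R^D,\qquad z^*=(1,0)/\sqrt2 .$$
Thus $|z|\le1$. For a distribution $\mu$ on $X$, let $\sigma(\mu)$ be the smallest eigenvalue of $\mathbb E_\mu[zz^\top]$. Call $\mu$ *regular* if $\sigma(\mu)>0$ and some $a_\mu\in\mathbb R^D$, necessarily unique, solves
$$\mathbb E_\mu[z\,e^{a_\mu\cdot z}]=z^*.$$
Then $\mu^*=e^{a_\mu\cdot z}\mu$ is the maximum entropy solution: it minimizes $\mathrm{KL}(\cdot\|\mu)$ subject to $\mathbb E[h]=h^*$. Regularity follows from the interior-moment and non-redundancy assumptions of Smith et al.

For a regular base model $P$, two numbers govern the cost:
$$W=\sup_{x\in X}e^{a_P\cdot z(x)},\qquad \kappa=\frac1{\sigma(P^*)}=\frac{2B^2}{\lambda_{\min}(\mathrm{Cov}_{P^*}h)}\ \ge D .$$
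Rejection sampling with $a_P$ known takes $W$ draws per output.

A *selection algorithm* observes independent draws from $P$, may randomize, stops after an almost surely finite number $N$ of draws, and returns $m$ of them with distinct indices. It is *exact* if its output has law $(P^*)^{\otimes m}$ for every regular $P$. It receives no information about $P$, not even a bound on $W$ or $\kappa$. Throughout, $C$ and $c$ are positive absolute constants.

**Related work.** The closest result is that of Jiang, Austern, Dobriban and Klusowski (2026). They prescribe the entire law of one categorical attribute, draw the desired labels first, and wait for the model to supply them. This is exact, and optimal up to $O(\sqrt m)$ draws. In our terms it is the case where $h$ encodes a partition, so that the law of $h$ under $P^*$ does not depend on $P$. For overlapping classes or real-valued statistics that law is generally unknown, and the labels cannot be drawn first. We obtain the same type of guarantee, up to logarithms, for all bounded moment constraints.

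Khalifa et al. (2021), Smith et al. (2026) and Diamant and Trippe (2026) calibrate by fine-tuning. Uffenheimer and Weinstein (2026) rejection sample from a fitted tilt. These methods approximate their population targets. Appendix A credits the techniques we use.

## 2 Calibrating Implicit Models with ECS

> **Theorem 2.1.** For every bounded $h$ and every $m\ge1$, ECS is an exact selection algorithm. For every regular $P$,
> $$\mathbb E N\le Wm+CW\kappa^{16}\sqrt m\,\log^7(2m)+CW\kappa^3\log(W\kappa).$$
> For $m=1$ the middle term can be omitted.

We first obtain single exact samples at a polynomial overhead. We then select a whole batch by a linear program. Finally, we use a small number of single samples to make the law of that batch exact.

### 2.1 A Slow Sampler and a Pivot

**Proposition 2.2.** There is a pilot stage with the following properties for every regular $P$. Its expected cost is at most $CW\kappa^3\log(W\kappa)$. Given its outcome, each operation below can be repeated independently at expected cost at most $\Gamma$, where $\mathbb E\Gamma\le CW\kappa^3$.

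- *Slow sampler:* select one draw with law $P^*$.
- *Pivot:* compute $a_P+\xi$, where the law of $\xi$ depends only on $D$, $\mathbb E\xi=0$, and $\mathbb Ee^{|\xi|/(4D)}\le C$.

Appendices B and C give the proof.

### 2.2 Selection by a Linear Program

Attach to successive draws $x_i$ the arrival times $u_i$ of a Poisson clock of rate $m$, and call $u_i$ the *height* of $x_i$. This gives a Poisson process with intensity $mP(dx)\,du$. Write $z_i=z(x_i)$, and for $\beta\in\mathbb R^D$ set
$$T_\beta=\{x_i:u_i<e^{\beta\cdot z_i}\},\qquad G_\beta=\sum_{x\in T_\beta}z(x)-mz^* .$$
The ideal batch is $T_{a_P}$, a Poisson process with intensity $mP^*$. We cannot find $a_P$. Instead we prescribe the fluctuation $G_\beta$ and solve for $\beta$.

A *vertex* is a set $I$ of $D$ points with linearly independent $z_i$, together with the solution $\beta$ of $\beta\cdot z_i=\log u_i$ for $i\in I$. It *fits* a vector $s\in\mathbb R^D$ if
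$$s=G_\beta+\sum_{i\in I}t_iz_i\quad\text{for some }t_i\in(0,1).$$
Its *corner* is $y=G_\beta+\sum_{i\in I}z_i$, so that $|y-s|\le D$ when it fits. A fitting vertex minimizes the convex piecewise linear function
$$\Psi(\beta)=\sum_i(\beta\cdot z_i-\log u_i)_+-\beta\cdot(mz^*+s).\tag{1}$$

### 2.3 Making the Selection Exact

Assume $m\ge\max(16,D^2)$ and put $R=10D\log m$. Call $s$ *typical* if $|s|\le R\sqrt m$.

Let $\hat a=a_P+\bar\xi$ be the average of $\lceil CD^3R\sqrt m\rceil$ pivots. For $C$ large enough, Bernstein's inequality in each coordinate gives
$$\Pr(|\bar\xi|\ge v)\le e^{-8R\sqrt m\,v}\qquad(v\ge1/2).\tag{2}$$
Define the *window*
$$\chi_s(b)=\begin{cases}\Pr(|b-\bar\xi|\le1)&s\text{ typical},\\ \mathbf 1\{|b|\le3/\sqrt m\}&\text{otherwise.}\end{cases}$$
It does not depend on $P$. With $\psi(v)=e^v-1-v$ and $V_\nu(b)=m\int\psi(b\cdot z)\,d\nu$, let
$$\Lambda_s(y)=\int\chi_s(b)e^{b\cdot y-V_\nu(b)}db,\qquad \Lambda_s^-=\int\chi_s(b)e^{b\cdot s-2D|b|-V_\nu(b)}db,\qquad \mathcal N=\int\frac{ds}{\Lambda^-_s}.$$
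Unless stated otherwise, $\nu=P^*$. Note that $\Lambda^-_s<\Lambda_s(y)$ whenever $|y-s|\le D$.

**Algorithm 1: ECS**

1. Run the pilot and set $T=\varnothing$. If $m<\max(16,D^2)$, go to step 6.
2. Draw $s$ with density $1/(\mathcal N\Lambda_s^-)$.
3. If $s$ is typical, compute $\hat a$. In a fresh process with intensity $mP(dx)\,du$, look for a vertex that fits $s$ and has $|\beta-\hat a|\le1$.
4. If $s$ is not typical, use the slow sampler to generate a process with intensity $mP^*(dx)\,du$. Look for a vertex that fits $s$ and has $|\beta|\le3/\sqrt m$.
5. If a vertex was found, with corner $y$, *accept* with probability $\Lambda^-_s/\Lambda_s(y)$. On acceptance set $T=T_\beta$.
6. Shuffle $T$ and return its first $m$ points. Fill any shortfall with the slow sampler.

Three propositions, proved in Appendix D, yield Theorem 2.1. Write $H=\mathbb E_{P^*}[zz^\top]$.

**Proposition 2.3.** Step 5 accepts with probability $\det(mH)/\mathcal N$. Given acceptance, $T$ is exactly a Poisson process with intensity $mP^*$.

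**Proposition 2.4.** The probability of not accepting, and the probability that $s$ is not typical, are each at most $\delta:=C(\kappa R)^3/\sqrt m$.

**Proposition 2.5.** The random choices in steps 2 and 5 can be made exactly, without knowing $P$, using at most $CR\sqrt m\,(\kappa R)^6$ calls to the slow sampler in expectation.

The last proposition is the source of the savings. The law of a batch is very sensitive to $P$. In contrast, $s$ is approximately $N(0,mH)$. The constraints fix the mean of this Gaussian, and its remaining sensitivity to $P$ does not grow with $m$.

## 3 Lower Bounds: Determining What Exact Calibration Must Cost

**Theorem 3.1.**

1. Every exact selection algorithm has $\mathbb EN\ge Wm$ at every regular $P$.
2. Let $X=\{0,1\}$, $h(x)=x$, $h^*=1/2$, and let $P$ be uniform, so that $W=1$ and $\kappa=2$. For $m\ge37$, every exact selection algorithm has $\mathbb EN\ge m+c\sqrt m$.
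3. For $X=\mathbb R$, $h(x)=x$ and $h^*=0$, no selection algorithm is exact, even on finitely supported base models with mass on both sides of $0$.

Hence the optimal asymptotic cost per output equals $W$ on every instance, and the exponent $1/2$ in Theorem 2.1 is sharp. Some dependence of the overhead on $d$ is also necessary. For one output with $d+1$ equally likely classes and a uniform target, $W=1$ but the optimal cost is $d+1$ (Jiang et al., 2026, Theorem 6).

Appendix E proves Theorem 3.1 and the corollaries below.

## 4 Consequences for Fine-Tuned Models

**Removing residual error.** The ratio $W$ can be exponential in $d$, so fine-tuning remains useful for reducing it. Let $Q$ be a regular fine-tuned model, possibly implicit. ECS applied to $Q$ samples $Q^*$, which is exactly calibrated. Since $\log(dQ^*/dQ)$ is affine in $h$,
$$\mathrm{KL}(P^*\|Q^*)=\mathrm{KL}(P^*\|Q)-\mathrm{KL}(Q^*\|Q)$$
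(Csiszár, 1975). So the correction also moves the model toward $P^*$. When likelihoods are available, $P^*$ itself can be recovered.

**Corollary 4.1.** Suppose the draws come from $Q$, and $P=\omega Q$ is regular for a known bounded function $\omega$. Then Theorem 2.1 holds for sampling $P^*$, with $W$ replaced by $\sup_x\omega(x)e^{a_P\cdot z(x)}=\sup dP^*/dQ$.

Thus the cost per output tends to one as fine-tuning becomes uniformly accurate and $m$ grows.

**A version that needs only the linear program.** The exact corrections are computationally expensive. Omitting them causes a vanishing error in the joint law of the whole batch.

**Corollary 4.2.** Let $m\ge\max(16,D^2)$ and fix $\widehat H\succ0$. Draw $s\sim N(0,m\widehat H)$ and return $T_\beta$ for the vertex that fits $s$, or $\varnothing$ if none does. The result is within total variation distance $C\delta+\mathrm{TV}(N(0,\widehat H),N(0,H))$ of a Poisson process with intensity $mP^*$.

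## 5 Conclusion

For bounded constraints, sample access alone suffices to solve the calibration problem exactly. Not knowing the base model costs only $\widetilde O(\sqrt m)$ additional draws.

Several questions remain. The exact corrections average over all subsamples of a sample, and we do not know how to implement them in polynomial time. We have not optimized the power of $\kappa$, which matters when constraints involve rare events. Finally, ECS returns samples and does not produce calibrated network weights.

## Appendix Contents

- Appendix A: Extended Discussion of Related Work
- Appendix B: Exact Sampling from a Smooth Function of an Unknown Distribution
- Appendix C: The Pilot, the Slow Sampler and the Pivot
- Appendix D: Analysis of ECS
- Appendix E: Lower Bounds and Corollaries

## A Extended Discussion of Related Work

**Bernoulli factories.** Exact simulation of a function of an unknown coin goes back to Keane and O'Brien (1994). Appendix B adapts the monotone envelopes of Nacu and Peres (2005), in the reverse martingale form of Łatuszyński et al. (2011). Holtz et al. (2011) speed up factories by bias correction, and our correction is the half-sample jackknife of Quenouille (1949). Taylor (2026) studies query tails for dice of fixed dimension. Dughmi et al. (2017) sample exponential weights of unknown means. Paes Leme and Niazadeh (2026) obtain polynomial-cost factories for polytopes using a pilot that cannot be trusted. We use a factory only as a subroutine, since calling it once per output would multiply the leading term.

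**Selection and optimization.** Representing tilts as regions of one Poisson process is standard; see Maddison et al. (2014). The program (1) is of quantile regression type, and our calculation over its vertices parallels the finite-sample density formula of Koenker and Bassett (1978). Selecting a sample with prescribed totals is the aim of balanced sampling (Deville and Tillé, 2004). The new step is to randomize those totals so that the selected points become exactly independent.

## B Exact Sampling from a Smooth Function of an Unknown Distribution

This appendix builds the factory used in Appendices C and D. All functions are assumed jointly measurable.

### B.1 Precise Statement

For a finite complex measure $\eta$, define a Hilbert seminorm by
$$\|\eta\|^2=\sum_{k\ge1}4^{-k}\Big|\int z^{\otimes k}d\eta\Big|^2 .$$
Probability measures have seminorm at most $1$. Expanding the exponential gives, for $a\in\mathbb C^D$,
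$$\Big|\int ze^{a\cdot z}d\eta\Big|\le2e^{2|a|}\|\eta\|,\quad \Big|\int zz^\top e^{a\cdot z}d\eta\Big|\le4e^{2|a|}\|\eta\|,\quad \Big|\int\psi(a\cdot z)d\eta\Big|\le\psi(2|a|)\|\eta\|.\tag{3}$$

We identify a sample with its empirical measure. A *sample $S_j$ from $\mu$* means $j$ independent draws or, if $\mu$ is itself a sample, $j$ draws without replacement. In both cases the Doob martingale of $j(S_j-\mu)$ has increments of seminorm at most $2$. The norm of a Hilbert space martingale started at $0$ with $j$ such increments reaches $v$ with probability at most $2e^{-v^2/(8j)}$ (Pinelis, 1994, Theorem 3.5). Hence
$$\Pr(\|S_j-\mu\|\ge\rho)\le2e^{-j\rho^2/8}.\tag{4}$$

**Assumption B.1.** We are given $L\ge1$ and a radius $r(\mu)\in[0,1]$ for every distribution $\mu$. When $r(\mu)>0$, we are also given a positive probability density $k(u|\mu)$ on a fixed measure space and a number $\ell(\mu)\in[0,1/r(\mu)]$. The following hold whenever $r(\mu)>0$.

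(i) If $\Delta=\|\mu'-\mu\|/r(\mu)\le1$, then $r(\mu')/r(\mu)\in[1/1.1,\,1.1]$ and
$$k(u|\mu')/k(u|\mu)=1+F_1(\mu'-\mu)+F_2(\mu'-\mu)+F_3,\qquad |F_i|\le\Delta^i/10 .$$
Here $F_1$ and $F_2$ are a linear and a quadratic form depending on $(u,\mu)$, and $F_3$ is the remainder.

(ii) If $r(\mu')>0$, then $k(u|\mu')\le e^{L+\ell(\mu)+\ell(\mu')}k(u|\mu)$.

(iii) For $\rho>0$, a sample $S_j$ from $\mu$ satisfies $\Pr(r(S_j)\ge\rho)\le e^{j(1-\rho\ell(\mu))}$.

**Proposition B.2.** Under Assumption B.1, there is one algorithm that, given independent draws from any $\mu$ with $r(\mu)>0$, outputs an exact sample from $k(\cdot|\mu)$. It uses at most $CL/r(\mu)^3$ draws in expectation.

### B.2 Proof

We first bound the probability of a misleading sample. For $0<\rho\le1$,
$$\Pr\big(r(S_j)\ge\rho,\ \|S_j-\mu\|>\rho\big)\le2\exp\Big\{-\frac{j\rho^3}{32}\Big(\ell(\mu)+\frac1\rho\Big)\Big\}.\tag{5}$$
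This follows from (4) if $\ell(\mu)\le2/\rho$, and from (iii) otherwise.

**Construction.** Sample sizes are powers of two, and we suppress the argument $u$. Let $A$ be a large absolute constant. For a sample $S$ of size $n$ with $r(S)>0$, let $S'$ be a random half of $S$. Put $\tilde k=k(S')$ if $\|S'-S\|\le r(S)$, and $\tilde k=k(S)$ otherwise. Define
$$J_n(S)=2k(S)-\mathbb E[\tilde k\mid S],\qquad \varepsilon_n(S)=A\,(nr(S)^2)^{-3/2},\qquad \tau_n=(1-\varepsilon_n)J_n .$$
By (i), $J_n(S)$ is a probability density between $0.7k(S)$ and $1.3k(S)$.

Call $S$ *good* if $r(S)\ge\rho_n:=(AL/n)^{1/3}$. Then $n\ge AL$ and $\varepsilon_n(S)\le A^{-1/2}$. Starting from $f_1=0$, define for all samples
$$f_n^-(S)=\mathbb E[f_{n/2}(S')\mid S],\qquad f_n(S)=\begin{cases}\tau_n(S)&S\text{ good},\\ f_n^-(S)&\text{otherwise.}\end{cases}$$
By induction, with $S_j$ a random subsample of $S$,
$$0\le f_n(S)\le\sum_{j\le n}\mathbb E\big[\mathbf 1\{S_j\text{ good}\}\,\tau_j(S_j)\mid S\big].\tag{6}$$
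If $r(S)>0$ and $S_j$ is good, then (ii) gives
$$\tau_j(S_j)\le1.3\,e^{L+\ell(S)+1/\rho_j}k(S).\tag{7}$$

**Claim 1: if $r(S)>0$ and $S$ is not good, then $f_n(S)\le k(S)/10$.**

Let $j\le n/2$. A good $S_j$ with $\|S_j-S\|\le\rho_j$ would give $r(S)\ge\rho_j/1.1\ge\rho_n$, which is false. So every good $S_j$ lies in the event in (5), with $\mu=S$ and $\rho=\rho_j$. By (5) and (7), term $j$ of (6) is at most $2.6\,e^{-(A/32-2)/\rho_j}k(S)$. Only terms with $1/\rho_j\ge1$ occur, and these numbers grow geometrically. The claim follows for large $A$.

**Claim 2: if $S$ is good, then $f_n^-(S)\le\tau_n(S)$.**

Write $r=r(S)$, $Y=nr^2$ and $\varepsilon=AY^{-3/2}$. Let $S''$ be a random half of $S'$, and set $\Delta'=\|S'-S\|/r$ and $\Delta''=\|S''-S\|/r$. By (4), $\mathbb E(\Delta'+\Delta'')^3\le CY^{-3/2}$. The constants in the proof of this claim do not depend on $A$.

Expand about $S$. The bounds on $F_1$ and $F_2$ extend to all $\Delta$ by homogeneity. Sampling without replacement gives
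$$\mathbb EF_1(S_j-S)=0,\qquad \mathbb EF_2(S_j-S)=(1/j-1/n)\,q$$
for some $q=q(u,S)$ independent of $j$. Therefore
$$J_n(S)=k(S)\big[1-q/n+O(Y^{-3/2})\big],$$
$$\mathbb E\big[\mathbf 1\{\Delta'\le\tfrac13\}J_{n/2}(S')\mid S\big]=k(S)\big[1+2q/n-3q/n+O(Y^{-3/2})\big].$$
Indeed, when $\Delta',\Delta''\le1/3$, neither truncation in $\tilde k$ is active and (i) applies. Otherwise every term involved is $O((\Delta'+\Delta'')^3)k(S)$. The two right-hand sides agree up to the error term.

Suppose $\Delta'\le1/3$. By (i), $2\varepsilon\le\varepsilon_{n/2}(S')\le4\varepsilon$, so $\tau_{n/2}(S')\ge k(S')/10$. By Claim 1, whether or not $S'$ is good,
$$f_{n/2}(S')\le\tau_{n/2}(S')\le(1-2\varepsilon)J_{n/2}(S').$$

The event $\Delta'>1/3$ has probability at most $2e^{-Y/144}$. Since $Y\ge AL/\rho_n$, each of $L$, $\ell(S)$ and $1/\rho_j$ is at most $Y/A$. At most $1+3\log_2(1/\rho_n)\le e^{3Y/A}$ sizes $j$ can be good. So (6) and (7) give $f_{n/2}(S')\le1.3e^{6Y/A}k(S)$. For $A\ge2000$, this event contributes at most $CY^{-3/2}k(S)$.

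Combining the two cases,
$$f_n^-(S)\le(1-2\varepsilon)J_n(S)+CY^{-3/2}k(S).$$
This is at most $(1-\varepsilon)J_n(S)$ once $0.7A\ge C$, which proves Claim 2.

**The algorithm.** At $n=2,4,8,\dots$, if the algorithm is still running and the first $n$ draws $S_n$ are good, it outputs according to the sub-probability density
$$\frac{\tau_n(S_n)-f_n^-(S_n)}{1-\int f_n^-(S_n)} .$$
Otherwise it continues. Claim 2 makes this well defined.

Given $S_n$ and all later draws, $S_{n/2}$ is a random half of $S_n$. Induction then shows that, under this conditioning, the output made by stage $n$ has sub-density $f_n(S_n)$.

Now let $r=r(\mu)$ and $n\ge2AL/r^3$. If $\|S_n-\mu\|\le r$, then $S_n$ is good and $\varepsilon_n\le2A(nr^2)^{-3/2}$. With (4), the probability of running past stage $n$ is at most $C(nr^2)^{-3/2}$. Multiplying by $n$ and summing over powers of two gives the cost bound.

Finally, $f_n(S_n)\to k(\mu)$ almost surely, by (i) and (4). By Fatou's lemma the output density is at least $k(\mu)$. Both integrate to one, so they are equal. ∎

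## C The Pilot, the Slow Sampler and the Pivot

We first show that $a_\mu$ depends smoothly on $\mu$, so that Proposition B.2 applies. The resulting cost is exponential in $|a_\mu|$. The pilot removes this factor.

### C.1 Smoothness of the Maximum Entropy Parameter

**Lemma C.1.** Let $\mu$ be regular, and put $a=a_\mu$, $\sigma=\sigma(\mu^*)$ and $H_\mu=\mathbb E_{\mu^*}[zz^\top]$. Let $\eta$ be a complex measure with $\gamma:=e^{2|a|}\|\eta\|/\sigma\le1/100$. Then
$$\int ze^{\beta\cdot z}d(\mu+\eta)=z^*$$
has a solution with $|\beta-a|\le4\gamma$, holomorphic along complex lines $t\mapsto t\eta$. If $\mu+\eta$ is a positive measure, then $\beta$ is real and $\int zz^\top e^{\beta\cdot z}d(\mu+\eta)$ lies between $(1-10\gamma)H_\mu$ and $(1+10\gamma)H_\mu$.

*Proof.* Give $\mathbb C^D$ the norm $|H_\mu^{1/2}b|$. Its ball of radius $\sqrt\sigma/4$ lies in $\{|b|\le1/4\}$. On this ball consider
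$$b\mapsto b-H_\mu^{-1}\Big(\int ze^{(a+b)\cdot z}d(\mu+\eta)-z^*\Big).$$
By Cauchy–Schwarz and (3), its derivative has operator norm at most $e^{|b|}-1+4e^{2|b|}\gamma\le1/2$. It sends $0$ to a point of norm at most $2\gamma\sqrt\sigma$. Its iterates therefore converge uniformly to a fixed point with $|b|\le4\gamma$. The iterates are holomorphic in $t$, and real when $\eta$ is real. The derivative bound at the fixed point gives the last statement. ∎

**Lemma C.2.** Let $K(u|a)$ be positive probability densities with $|\nabla_a\log K|\le2$. Suppose the second and third derivatives of $\log K$ in $a$ have operator norms bounded by an absolute constant. Then $k(u|\mu)=K(u|a_\mu)$ satisfies Assumption B.1 with
$$r(\mu)=c\,\sigma(\mu^*)e^{-2|a_\mu|},\qquad \ell(\mu)=2|a_\mu|,\qquad L=1,$$
where $r(\mu)=0$ if $\mu$ is not regular.

*Proof.* Put $\eta=\mu'-\mu$. Lemma C.1 gives the stability of $r$ for small $c$. With Cauchy's estimates, it also bounds the $j$th derivative of $t\mapsto a_{\mu+t\eta}$ on $[0,1]$ by $C\gamma^j$ for $j\le3$. By implicit differentiation, the first two derivatives at $0$ are linear and quadratic in $\eta$. The chain rule and Taylor's theorem give (i). The gradient bound gives (ii).

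For (iii), write $a_\mu\cdot z=\alpha\cdot g-\log Z$, where $Z=\mathbb E_\mu e^{\alpha\cdot g}$. Since $\alpha$ minimizes this expectation, $e^{-|\alpha|}\le Z\le1$. Hence $|a_\mu|\le2|\alpha|$ and $\mathbb E_\mu e^{(\alpha\cdot g)_+}\le2$.

If $S$ is regular and $v$ is a unit vector, then $v\cdot g$ has mean zero under $S^*$. So
$$\mathbb E_{S^*}(v\cdot g)_+=\tfrac12\mathbb E_{S^*}|v\cdot g|\ge\tfrac12\mathbb E_{S^*}(v\cdot g)^2\ge\sigma(S^*).$$
Thus $\mathbb E_S(v\cdot g)_+\ge e^{-|a_S|}\sigma(S^*)\ge4r(S)$. Consequently $r(S_j)\ge\rho$ forces
$$\sum_{i\le j}(\alpha\cdot g(x_i))_+\ge4j\rho|\alpha|\ge j\rho\,\ell(\mu).$$
The exponential of this sum has mean at most $2^j$ for independent draws. Sampling without replacement does not increase the mean of a convex function of a sum (Hoeffding, 1963, Theorem 4). Markov's inequality gives (iii). ∎

### C.2 Proof of Proposition 2.2

Put $M(\beta)=\sup_xe^{\beta\cdot z(x)}$. Keeping each draw from $P$ with probability $e^{\beta\cdot z}/M(\beta)$ gives draws from the tilt $\mu\propto e^{\beta\cdot z}P$. This tilt is regular, and $\mu^*=P^*$. One draw from it costs $\sup d\mu/dP\le We^{|a_\mu|}$ in expectation. Below, $r$ is the radius from Lemma C.2.

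**The pilot.** In round $i=1,2,\dots$, take $n=2^i$ fresh draws $S$. If $S$ is regular, let $\beta=a_S$ and let $\mu$ be the corresponding tilt. Thin $n$ further draws to obtain a sample $S'$ from $\mu$, of size $j$. Stop and retain $\beta$ if
$$jr(S')^3\ge Ai\quad\text{and}\quad|a_{S'}|\le1.$$

Put $\rho=(Ai/j)^{1/3}$. If the pilot stops and $\|S'-\mu\|\le\rho$, then Lemma C.1 at $S'$ gives $|a_\mu|\le2$. By (5), given $\mu$ and $j$, the probability of stopping with $\|S'-\mu\|>\rho$ is at most
$$2e^{-Ai(2|a_\mu|+1)/32}\le2^{-i}e^{-8|a_\mu|}.$$
Summing over rounds, the retained tilt satisfies $\mathbb Ee^{8|a_\mu|}\le e^{16}+1$.

Now suppose $2^i\ge CW\kappa^3i$. We have $\mathbb E\|e^{a_P\cdot z}S-P^*\|^2\le W/n$. By Chebyshev's inequality and Lemma C.1 at $P^*$, with probability at least $0.95$ the sample $S$ is regular and $|a_S-a_P|\le1/10$. In that case $|a_\mu|\le1/4$ and $r(\mu)\ge c/\kappa$. With conditional probability at least $0.9$, we also have $j\ge n/(4W)$ and $\|S'-\mu\|\le r(\mu)$, and then the pilot stops.

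Each such round therefore stops with probability at least $3/4$, while costs only double. The expected cost is at most $CW\kappa^3\log(W\kappa)$.

Fix the retained $\beta$ and $\mu$, and let $\Gamma=CW\kappa^3e^{8|a_\mu|}$. By Lemma C.2 and Proposition B.2, any kernel as in Lemma C.2 can be sampled with $C\kappa^3e^{6|a_\mu|}$ expected draws from $\mu$.

**The slow sampler.** Draw $x\sim\mu$. Using fresh draws, keep it with probability $\varphi_x(a_\mu)$, where
$$\varphi_x(a)=\tfrac12\exp\big(a\cdot z(x)-\sqrt{1+|a|^2}\big)\le\tfrac12 .$$
The two-point kernel $(\varphi_x,1-\varphi_x)$ satisfies Lemma C.2. Repeat until a draw is kept. Its law is proportional to $e^{a_\mu\cdot z}\mu$, so it is $P^*$. The expected number of trials is at most $2e^{1+|a_\mu|}$, so the expected cost is at most $\Gamma$.

**The pivot.** The kernel $K(u|a)\propto\exp(-\sqrt{1+|u-a|^2})$ satisfies Lemma C.2. It yields $a_\mu+\zeta$, where $\zeta$ has a fixed symmetric law. Comparison with the density proportional to $e^{-|u|}$ gives $\mathbb Ee^{|\zeta|/(2D)}\le2e$.

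Let $Z=\mathbb E_Pe^{\beta\cdot z}$. Since $2z^*\cdot z=1$,
$$a_P=\beta+a_\mu-2z^*\log Z.$$
Present fresh draws from $P$ at Poisson rate $M(\beta)$ and thin them as above. The first kept draw arrives at time $\mathcal E/Z$, with $\mathcal E$ standard exponential. Adding $\beta+2z^*(\log(\mathcal E/Z)-\mathbb E\log\mathcal E)$ to $a_\mu+\zeta$ gives $a_P+\xi$, where
$$\xi=\zeta+2z^*(\log\mathcal E-\mathbb E\log\mathcal E).$$
This has the stated properties. ∎

## D Analysis of ECS

We prove Propositions 2.3–2.5 in order and then add up the costs. We condition on the pilot throughout.

### D.1 Exactness: Proof of Proposition 2.3

Suppose a vertex $(I,\beta)$ fits $s$. For small $v\ne0$, the function (1) satisfies
$$\Psi(\beta+v)-\Psi(\beta)\ge\sum_{i\in I}\big[(v\cdot z_i)_+-t_i\,v\cdot z_i\big]>0 .$$
So $\beta$ is its unique minimizer. Almost surely no $D+1$ points satisfy $\beta\cdot z_i=\log u_i$ for a common $\beta$, since this would force a linear relation among their log-heights. Hence at most one vertex fits $s$.

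Fix $s$. Put $b=\beta-a_P$ in step 3 and $b=\beta$ in step 4. In both steps the location test is passed with probability $\chi_s(b)$, using randomness independent of the process.

We sum over vertices using the multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4). For a Poisson process $\Pi$ with intensity $\lambda$ and $F\ge0$, it states that
$$\mathbb E\sum_{p_1,\dots,p_D\in\Pi\text{ distinct}}F(p_{1:D},\Pi)=\int\mathbb EF\big(p_{1:D},\Pi\cup\{p_1,\dots,p_D\}\big)\,d\lambda^{\otimes D}.$$
Let $\mathbf Z$ be the matrix with columns $z_1,\dots,z_D$. Where it is invertible, substitute $u_i=e^{\beta\cdot z_i}$. In both steps $d\lambda^{\otimes D}$ becomes
$$m^D|\det\mathbf Z|\;e^{b\cdot\sum_iz_i}\;db\prod_iP^*(dx_i).$$
The added points do not belong to $T_\beta$, which is Poisson with intensity $me^{b\cdot z}P^*$. Its density with respect to a Poisson process $T$ with intensity $mP^*$ is
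$$\exp\Big\{b\cdot\sum_{x\in T}z(x)-m\mathbb E_{P^*}[e^{b\cdot z}-1]\Big\}=e^{b\cdot G-V_{P^*}(b)},\qquad G=\sum_{x\in T}z(x)-mz^*.$$
The equality uses the calibration constraint $\mathbb E_{P^*}z=z^*$.

Put $y=G+\sum_iz_i$. For every $f\ge0$ we obtain
$$\mathbb E[f(T_\beta,b);\text{accept}\mid s]=\frac{m^D\Lambda_s^-}{D!}\,\mathbb E\bigg[|\det\mathbf Z|\,\mathbf 1\{s\in G+\mathbf Z(0,1)^D\}\int f(T,b)\frac{\chi_s(b)e^{b\cdot y-V_{P^*}(b)}}{\Lambda_s(y)}db\bigg].\tag{8}$$
On the right, $T$ and $x_1,\dots,x_D\sim P^*$ are independent.

If $f$ depends only on $T$, the inner integral equals $f(T)$. Integrate over $s$ with density $1/(\mathcal N\Lambda_s^-)$. The factor $\Lambda_s^-$ cancels, and the indicator integrates to $|\det\mathbf Z|$. Expanding the determinants gives $\mathbb E(\det\mathbf Z)^2=D!\det H$. Therefore
$$\mathbb E[f(T_\beta);\text{accept}]=\frac{\det(mH)}{\mathcal N}\,\mathbb Ef(T).\qquad∎$$

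### D.2 Acceptance Probability: Proof of Proposition 2.4

Let $s$ be atypical, and let $\omega_D$ be the volume of the unit ball. Restrict $\Lambda_s^-$ to the ball of radius $m^{-1/2}$ centered at $2m^{-1/2}s/|s|$. There $V_\nu\le9$ and $2D|b|\le6$. So for every distribution $\nu$,
$$\Lambda^-_s\ge e^{-15}\omega_Dm^{-D/2}e^{|s|/\sqrt m},\qquad \int_{|s|>R\sqrt m}\frac{ds}{\Lambda_s^-}\le e^{15}(2Dm)^De^{-R/2}.\tag{9}$$

We may assume that $(\kappa R)^3/\sqrt m$ is smaller than an absolute constant, since otherwise $\delta\ge1$. We have $e^{-R/2}=m^{-5D}$, $\det(mH)\ge(m/\kappa)^D$ and $D\le\kappa\le m$. So the integral in (9) is at most $C\det(mH)/m$.

Now let $s$ be typical. The law $N((mH)^{-1}s,(mH)^{-1})$ gives mass at least $1-1/m$ to the ball $|b|\le2\kappa R/\sqrt m$. On this ball $\chi_s\ge1-1/m$ by (2), and
$$V_{P^*}(b)+2D|b|\le\tfrac m2b^\top Hb+C(\kappa R)^3/\sqrt m .$$
Evaluating the Gaussian integral gives
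$$1/\Lambda_s^-\le\big(1+C(\kappa R)^3/\sqrt m\big)\det(mH)\,\phi(s),\tag{10}$$
where $\phi$ is the density of $N(0,mH)$.

Together, (9) and (10) give $\mathcal N\le(1+\delta)\det(mH)$. By Proposition 2.3, the acceptance probability is at least $1-\delta$. The same proposition implies $\mathcal N\ge\det(mH)$, so $s$ is atypical with probability at most $C/m\le\delta$. ∎

### D.3 Sampling the Corrections: Proof of Proposition 2.5

Let $|y-s|\le D$. Each of $\Lambda_s(y)$, $\Lambda_s^-$ and $\Lambda_s(y)-\Lambda_s^-$ has the form
$$\mathcal I(\nu)=\int\chi_s(b)\,w(b)\,e^{b\cdot y-V_\nu(b)}db,$$
with $y=s$ in the second case. The respective weights $w$ are $1$, $e^{-2D|b|}$ and $1-e^{b\cdot(s-y)-2D|b|}$. Each lies in $[0,1]$ and is at least $1/m$ on the shell $1/2\le\sqrt m|b|\le1$. Let $\pi$ be the probability density proportional to the integrand.

**Lemma D.1.** For all distributions $\nu,\nu'$, we have $\mathcal I(\nu')\le e^{6R\sqrt m}\mathcal I(\nu)$. If $\sigma=\sigma(\nu)>0$, then for $j\le3$,
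$$\mathbb E_\pi\big[(m\psi(2|b|))^j\big]\le C(R/\sigma)^{2j},\qquad \mathbb E_\pi\big[e^{|b|}-1\big]\le\frac{CR}{\sigma\sqrt m}.$$

*Proof.* Write $v=\sqrt m|b|$. For atypical $s$, we have $v\le3$ and $0\le V_\nu\le9$ on the window, and all claims follow.

Let $s$ be typical, so that $|y|\le2R\sqrt m$. On the shell, $\chi_s\ge1/2$ and $V_\nu\le1$. The shell is symmetric and has volume at least $m^{-D}$. By Jensen's inequality,
$$\mathcal I(\nu)\ge m^{-D-2}\ge e^{-R}.$$
For $|b|\ge2$, (2) gives $\chi_s(b)\le e^{-4Rv}$, so the integrand is at most $e^{-2Rv}$. For $|b|\le2$ it is at most $e^{4R\sqrt m}$. Hence $\mathcal I(\nu)\le e^{5R\sqrt m}$, which proves the first claim.

For $|b|\le2$ we also have $V_\nu(b)\ge\sigma v^2/4$. So the integrand is at most $e^{-2Rv}$ whenever $v\ge v_0:=\min(16R/\sigma,\,2\sqrt m)$. Since $R\ge4D$ and $v_0\ge1$,
$$\mathbb E_\pi[e^{Rv/2};\,v\ge v_0]\le e^{R-Rv_0}\int e^{-Rv/2}db\le1 .$$
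On $\{v\le v_0\}$ we have $|b|\le2$, so $m\psi(2|b|)\le Cv_0^2$ and $\sqrt m(e^{|b|}-1)\le Cv_0$. Everywhere, both $(m\psi(2|b|))^j$ and $\sqrt m(e^{|b|}-1)$ are at most $Ce^{12v}\le Ce^{Rv/2}$. The moment bounds follow. ∎

The lower bound $\mathcal I\ge e^{-R}$ and (9) also show that $\mathcal N$ is finite for every $\nu$.

We now verify Assumption B.1 for two kernels, viewed as functions of $\nu$: the density $1/(\mathcal N\Lambda_s^-)$, and the coin with heads probability $\Lambda_s^-/\Lambda_s(y)$. Take
$$r(\nu)=c\,\sigma(\nu)^2/R^2,\qquad \ell=0,\qquad L=12R\sqrt m .$$
Condition (iii) is vacuous, and (ii) follows from Lemma D.1.

For (i), put $\eta=\nu'-\nu$. By (3), $|\sigma(\nu+t\eta)-\sigma(\nu)|\le4\|\eta\|$ for $t\in[0,1]$, which gives the stability of $r$. Also by (3), $|V_\eta(b)|\le m\psi(2|b|)\|\eta\|$. Up to sign, the $j$th derivative of $\log\mathcal I(\nu+t\eta)$ is the $j$th cumulant of $V_\eta(b)$ under the corresponding $\pi$. For $j\le3$, Lemma D.1 bounds it by
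$$C\big(R^2\|\eta\|/\sigma(\nu)^2\big)^j.$$
This bound is uniform in $s$, so it also holds for $\log\mathcal N$ with a larger constant. The first two derivatives at $0$ are linear and quadratic in $\eta$. Taylor's theorem gives (i) for small $c$.

Apply Proposition B.2 to draws from the slow sampler. Since $\sigma(P^*)=1/\kappa$, it uses at most $CR\sqrt m(\kappa R)^6$ of them in expectation. ∎

### D.4 Proof of Theorem 2.1

Given acceptance and its size, the shuffled batch consists of independent draws from $P^*$, by Proposition 2.3. Any remaining outputs come from fresh calls to the slow sampler. So the output has law $(P^*)^{\otimes m}$.

For $m<\max(16,D^2)$, the cost after the pilot is at most $m\Gamma$, which gives the claimed bounds. Assume from now on that $m$ is larger.

In step 3, reveal points in order of height. Whether a vertex fits is determined by the points of height at most $M(\beta)$. Stop at height $U=M(\beta)$ if a vertex fits and passes the location test. Otherwise stop at $U=\sup_{|\beta-\hat a|\le1}M(\beta)$. Given $s$ and $\hat a$, this is a bounded stopping time. The expected number of revealed points is therefore $m\,\mathbb E[U;\,s\text{ typical}]$.

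On acceptance, $U\le We^{|b|}$. By (8) and Lemma D.1,
$$\mathbb E[e^{|b|}-1;\text{ accept}]\le C\kappa R/\sqrt m.$$
Without acceptance, $U\le We^{1+|\bar\xi|}$. By (2) and Proposition 2.4, this case contributes at most $CW\delta$ to $\mathbb E[U;\,s\text{ typical}]$. So the search costs at most $Wm(1+C\delta)$.

All other work consists of calls to the slow sampler or the pivot:

| Purpose | Bound on expected calls |
|---|---|
| Steps 2 and 5 | $CR\sqrt m(\kappa R)^6$ |
| Computing $\hat a$ | $CD^3R\sqrt m$ |
| Step 4, which needs heights up to $e^{3/\sqrt m}$ | $C\delta m$ |
| Step 6 without acceptance | $\delta m$ |
| Step 6 after acceptance | $\sqrt m$ |

By Wald's identity, each call contributes at most $\Gamma$ expected draws. Now use $\mathbb E\Gamma\le CW\kappa^3$ and $R\le10\kappa\log m$, and add the cost of the pilot. ∎

## E Lower Bounds and Corollaries

**Proof of Theorem 3.1.** *Part 1.* Fix $x\in X$ and put $w=e^{a_P\cdot z(x)}$. We show that $\mathbb E_PN\ge mw$.

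If $P(\{x\})>0$, the expected number of draws equal to $x$ is $P(\{x\})\mathbb E_PN$. The expected number of outputs equal to $x$ is $mwP(\{x\})$, which cannot be larger.

If $P(\{x\})=0$, consider $P_\epsilon=(1-\epsilon)P+\epsilon\delta_x$. By Lemma C.1, it is regular for small $\epsilon$ and $a_{P_\epsilon}\to a_P$. So $x$ is output with probability $(1+o(1))m\epsilon w$. But $x$ is drawn with probability
$$\sum_{n\ge1}\epsilon(1-\epsilon)^{n-1}\Pr\nolimits_P(N\ge n)\le\epsilon\,\mathbb E_PN.$$
Let $\epsilon\to0$.

*Part 2.* Put $n=m+\lfloor\sqrt m\rfloor$ and $P'(\{1\})=1/2-3/\sqrt m$. Under $P'$, Hoeffding's inequality shows that each of the following fails with probability at most $e^{-2}$:

- The output contains at least $m/2-\sqrt m$ ones.
- The first $n$ draws contain fewer than $m/2-\sqrt m$ ones.

So $\Pr_{P'}(N>n)\ge1/2$. The likelihood ratio of the first $n$ draws has second moment $(1+36/m)^n\le e^{72}$ under $P$. By Cauchy–Schwarz, $\Pr_P(N>n)\ge e^{-72}/4$. Since $N\ge m$ always, the claim follows.

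*Part 3.* Let $P$ be uniform on $\{-2,1\}$, and let $P_n=(1-\epsilon_n)P+\epsilon_n\delta_n$ with $\epsilon_n=1/(2n+1)$. Each $P_n$ has mean zero, so $P_n^*=P_n\to P$ in total variation. The algorithm stops almost surely under $P$, so its output law under $P_n$ converges to its output law under $P$. Exactness would give $P^*=P$, but $P$ has nonzero mean. ∎

**Proof of Corollary 4.1.** Redefine $M(\beta)=\sup_x\omega(x)e^{\beta\cdot z(x)}$, so that the new $W$ equals $M(a_P)$. The algorithm touches raw draws in three ways.

1. When thinning, keep a draw with probability $\omega e^{\beta\cdot z}/M(\beta)$. This yields the same tilt $\mu$, at cost at most $We^{|a_\mu|}$.
2. In the pilot, replace $S$ by the normalization of $\omega S$. The bound $\mathbb E\|\omega e^{a_P\cdot z}S-P^*\|^2\le W/n$ still holds.
3. In step 3, give a draw $x$ arriving at time $u$ the height $u/\omega(x)$, and discard it if $\omega(x)=0$. The resulting process has intensity $mP(dx)\,du$. All points relevant to a vertex $\beta$ arrive by time $M(\beta)\le We^{|\beta-a_P|}$.

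The rest of the proof is unchanged. ∎

**Proof of Corollary 4.2.** We may assume $\delta<1$. By (10), the bound $\mathcal N\ge\det(mH)$ and Proposition 2.4, the law of $s$ in step 2 is within $2\delta$ of $N(0,mH)$ in total variation. Couple it optimally with $N(0,m\widehat H)$, and use the same Poisson process in both procedures. If the two vectors agree, are typical, and ECS accepts, then uniqueness of the fitting vertex makes the two batches equal. Propositions 2.3 and 2.4 complete the proof. ∎
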